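# Multi-Class Crowdsourcing with Logarithmic Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregating noisy answers is a basic step in building labeled datasets, and the Dawid–Skene model is its standard formalization. With $k$ classes, known polynomial-time guarantees either use a number of answers per task that is polynomial in $k$, or impose rank conditions on the confusion matrices. We show that neither is needed when tasks are assigned at random within a polynomially large crowd. If a decoder that knows every confusion matrix has error $\varepsilon$ with $\ell$ answers per task, then our polynomial-time algorithm, which knows none of them, has error $O(\varepsilon)+\delta$ with $2\ell$ answers. In particular, $O(\log(k/\varepsilon)/h)$ answers suffice for classes at squared Hellinger distance $h$, and this is optimal. The main ingredient is a polynomial-time density estimator for mixtures of $k$ multinomials that requires neither separation nor linear independence. We complement these results with a superpolynomial statistical query lower bound for the case in which every task goes to the same workers.

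## 1 Introduction

Inferring labels from unreliable annotators is a classical problem in unsupervised learning. Each task is shown to a few workers of unknown skill, and the tasks must be classified from the answers alone. The number of answers per task is called the *redundancy*. For two classes, the tradeoff between redundancy and accuracy in the model of Dawid and Skene [DS79] has been studied in depth [KOS14, GZ13, OOSY16].

Less is known for many classes. Karger, Oh and Shah [KOS13] reduce the problem to binary ones and reach error $\varepsilon$ with redundancy $O((k/q)\log(k/\varepsilon))$, where $q$ measures the quality of the crowd. The optimal error exponent was determined in [GLZ16]. Zhang, Chen, Zhou and Jordan [ZCZJ16] attain nearly optimal rates in polynomial time, provided that three groups of workers have well-conditioned average confusion matrices of rank $k$. Other moment methods likewise require the classes to have linearly independent answer distributions [AGH+14, IFKH19].

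Such conditions fail for natural crowds. Suppose that the classes are the $k=2^d$ combinations of $d$ attributes, and that each worker notices only one attribute. A few answers determine the class, yet the $k$ answer distributions span only $d+1$ dimensions. Algorithms for general mixtures apply here, but their cost is exponential in $k$ [FOS08, CM19, RSS14, LRSS15]. In this paper we ask whether a polynomial-time algorithm can match, for arbitrary confusion matrices, the redundancy of a decoder that knows them. To our knowledge this question was open.

**Model.** We use the general Dawid–Skene model with random assignments.

**Model 1.1 (Dawid–Skene model with redundancy $t$).** There are $k$ classes with prior probabilities $w_a\ge\alpha$, and $m$ workers. Worker $j$ has an arbitrary confusion matrix $Q_j(o\mid a)$ over answers $o\in[A]$. Independently for each task $i\in[n]$:

1. draw a class $z_i\sim w$;
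2. draw a uniformly random sequence of $t$ distinct workers;
3. each selected worker $j$ independently answers according to $Q_j(\cdot\mid z_i)$.

The *record* of a task is its sequence of $t$ worker–answer pairs. The goal is to recover $z$ from the records, without knowing $w$ or the matrices $Q_j$.

No task has a known label or receives additional answers. Since we assume nothing about the meaning of the answers, error is measured up to a permutation:
$$\mathrm{err}(\hat z,z)=\min_{\pi\in S_k}\frac1n\big|\{i:\hat z_i\ne\pi(z_i)\}\big| .$$

Let $P_a(j,o)=Q_j(o\mid a)/m$ be the law of one worker–answer pair for class $a$. The *separation* of the crowd is the smallest squared Hellinger distance between two classes:
$$h=\min_{a\ne a'}\Big(1-\sum_{j,o}\sqrt{P_a(j,o)P_{a'}(j,o)}\Big).$$

*What can be done when the crowd is known?* Let $\mathrm{opt}(\ell)$ be the Bayes error for one task with redundancy $\ell$. For large crowds, redundancy $O(\log(k/\varepsilon)/h)$ makes it at most $\varepsilon$. This order cannot be improved in general (Appendix B).

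*What is the price of not knowing it?* Learning all the parameters may need much longer records: identifying an arbitrary mixture of $k$ distributions takes $2k-1$ draws per item [RSS14, VS19]. We show that classification only requires doubling the redundancy.

### 1.1 Results

**Competing with the Bayes decoder.** Our main result places no condition on the confusion matrices.

**Theorem 1.2 (Recovery for arbitrary crowds).** There are a polynomial $p$ and a randomized algorithm with the following guarantee. Let $\delta\in(0,1)$, and consider Model 1.1 with
$$t=2\ell,\qquad m\ge p\Big(\frac{t}{\alpha\delta}\Big),\qquad n\ge p\Big(\frac{mAt}{\alpha\delta}\Big).$$
Given $k,\alpha,\delta$ and the records, the algorithm runs in polynomial time and returns $\hat z\in[k]^n$ with
$$\mathbb E\,\mathrm{err}(\hat z,z)\le176\cdot\mathrm{opt}(\ell)+\delta .$$

For equally likely classes we have $\alpha=1/k$, so all requirements are polynomial in $k$. We have not optimized constants or exponents.

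**Corollary 1.3 (Logarithmic redundancy).** If the separation is at least $h$, then expected error $\varepsilon$ is achievable in polynomial time with
$$t=2\Big\lceil\frac{\ln(600k/\varepsilon)}{h}\Big\rceil,$$
provided that $m\ge\mathrm{poly}(1/(\alpha h\varepsilon))$ and $n\ge\mathrm{poly}(mA/(\alpha h\varepsilon))$.

**Density estimation.** Theorem 1.2 rests on a result about mixtures of multinomials, also known as pure topic models.

**Theorem 1.4 (Learning mixtures of multinomials).** Let $P_1,\dots,P_k$ be arbitrary distributions on $N$ symbols, let $w_a\ge\alpha$ and $t\ge2$, and set $M_t=\sum_aw_aP_a^{\otimes t}$. Using $\mathrm{poly}(N,t,1/\alpha,1/\delta)$ time and samples from $M_t$, one can find a distribution $R_t$ such that $\|R_t-M_t\|_1\le\delta$ with probability at least $1-\delta$. The next-symbol probabilities of $R_t$ are computable in polynomial time.

**Fixed panels.** The assumption that the crowd is much larger than the redundancy cannot simply be dropped.

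**Theorem 1.5 (Lower bound for fixed panels, informal).** Fix any constant $c$. If every task goes to all workers, then statistical query algorithms need $k^{\Omega(\log k)}$ queries or tolerance $k^{-\Omega(\log k)}$. This holds even for binary answers, $m=\mathrm{poly}(k)$ and $t=m\ge c\log_2(k)/h$.

## Organization

Section 2 gives an overview of the proofs. Section 3 presents the density estimator, and Section 4 uses it to prove Theorem 1.2. Section 5 lists open questions. The two lower bounds are in Appendices A and B, and the remaining proofs are in Appendix C.

## Notation

Let $\mathcal X$ be the alphabet and $N=|\mathcal X|$. In Model 1.1, $\mathcal X=[m]\times[A]$. We write $P_a^s=P_a^{\otimes s}$ and $M_s=\sum_aw_aP_a^s$.

For functions on strings, let $\|f\|_1=\sum_x|f(x)|$, $\langle f,g\rangle=\sum_xf(x)g(x)$ and $(f\otimes g)(x,x')=f(x)g(x')$. Total variation distance is denoted by $\mathrm{TV}$, and the spectral norm by $\|\cdot\|$. We set $\mathrm{sign}(0)=1$. Running times count real arithmetic operations and, as usual, treat eigendecompositions as exact.

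Drawing workers with replacement and conditioning on their being distinct gives Model 1.1. Hence the joint law of a class and its record is within $\ell_1$-distance
$$\gamma=t^2/m\tag{1}$$
of the *independent model*, in which $z\sim w$ and the record has law $P_z^t$.

## 2 Techniques

For this overview we work in the independent model.

**Limits of low-order moments.** In the attribute example, $P_a^s$ is a polynomial of degree at most $s$ in $a\in\{0,1\}^d$. These $k$ tensors are therefore linearly dependent for every $s<\log_2k$. Restoring independence requires moment tensors with $N^{\Omega(\log k)}$ entries, which we cannot write down.

**From classification to prediction.** Split a record into two halves. If the first half nearly determines the class $z$, then the conditional law of the second half is close to $P_z^\ell$. Thus we can compare two tasks by comparing their predicted second halves. This only requires an estimate of $M_{2\ell}$.

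**Learning one symbol at a time.** For each $s\le\ell$ we look for a $k$-dimensional space $\mathcal F_s$ of efficiently computable functions that approximates every $P_a^s$ within $\rho$ in $\ell_1$.

Suppose that we have such a space, but of larger, polynomial dimension $D$. We can find $D$ bounded tests whose expectations $c_a$ under $P_a^s$ serve as coordinates. Two disjoint parts of a record are independent given its class, so we can estimate $\sum_aw_ac_ac_a^{\mathsf T}$. Its top eigenvectors bring the dimension back to $k$.

The natural larger space is $\mathcal F_{s-1}\otimes\mathcal F_1$. However, projecting onto it may multiply the $\ell_1$ error by a polynomial in $D$. Over $\ell$ steps this gives a loss of $D^{O(\ell)}$.

**Correcting errors to second order.** We instead use the span of all the spaces
$$\mathcal F_r\otimes\mathcal F_{s-r}\qquad\text{and}\qquad\mathcal F_{r-1}\otimes\mathcal F_1\otimes\mathcal F_{s-r}.$$
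Its dimension is still polynomial. The error made at step $r$ propagates as a small residual tensored with $P_a^{s-r}$, and we already know how to approximate $P_a^{s-r}$. The enlarged space can therefore cancel every earlier error to first order, leaving error $O(s\rho^2)$. For inverse polynomial $\rho$, this gain outweighs the loss from projection, and errors do not accumulate.

**Remark 2.1 (Connection with earlier techniques).** Compressing tensor powers one factor at a time is due to Liu and Li [LL22] and was extended by Diakonikolas and Kane [DK24]. Their analyses use Euclidean variance bounds, available for instance for Gaussian components. Our components are arbitrary, so we work in $\ell_1$.

We choose the tests by the barycentric spanner algorithm of [AK08]. Spanners were used to learn low-rank sequence distributions in [KKMZ23, LM25], where the learner may request conditional samples. Our enlarged space is analogous to the tangent space of a tensor-train manifold [HRS12].

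The rounding in Section 4 applies random pivoting [ACN08] to the rows of an estimated pairwise matrix, as in the second moment rounding of [CdLN24].

## 3 Density estimation for mixtures of multinomials

We prove the following statement, which contains Theorem 1.4.

**Theorem 3.1.** The conclusion of Theorem 1.4 holds in each of the following cases:

1. the samples are drawn from $M_t$;
2. the samples are records from Model 1.1, and $m\ge\mathrm{poly}(t,1/\alpha,1/\delta)$.

Throughout the section, $\ell=\lfloor t/2\rfloor$ and
$$D=2tk^3,\qquad B=\frac D\alpha,\qquad\rho=\frac{\alpha\delta}{175Dt^2},\qquad\eta=25Dt\rho^2,$$
$$\xi=\frac{\alpha\eta^2}{18D^2},\qquad\lambda=\frac{\rho^2}{3DB^3},\qquad K=\frac{3kDN}{\eta}.$$
These choices give
$$7t\eta/\alpha\le\rho.\tag{2}$$
In the second case we require $m\ge\max\{2t^2/\xi,\;8/(\alpha\rho^4)\}$. This bound does not involve $N$, and it is polynomial in $t/(\alpha\delta)$ because $k\le1/\alpha$.

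The algorithm builds distributions $R_s$ on $\mathcal X^s$, together with the following objects.

**Definition 3.2 (Frame).** A *frame of level $s$* consists of functions $f_{s,1},\dots,f_{s,k}$ on $\mathcal X^s$ such that:

- $|f_{s,l}|\le KR_s$ pointwise for every $l$;
- for every class $a$, some combination $u_{a,s}$ of these functions, with coefficients in $[-B,B]$, satisfies $\|u_{a,s}-P_a^s\|_1\le\rho$.

At level $1$ we require error $\rho^2$ in place of $\rho$.

The functions $u_{a,s}$ appear only in the analysis. The first condition lets us integrate against a frame by sampling from $R_s$. The next two statements are proved in Appendix C.

**Fact 3.3 (Approximate span).** Let $C=\sum_{a\in[k]}w_ac_ac_a^{\mathsf T}$, and let $\hat C$ be symmetric with $\|\hat C-C\|\le\zeta$. Then every $c_a$ is within Euclidean distance $\sqrt{2\zeta/\alpha}$ of the span of the top $k$ eigenvectors of $\hat C$.

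**Lemma 3.4 (First level).** With polynomial time and sample size, and with probability at least $1-\delta/t$, one can compute a distribution $R_1$ with $\|R_1-M_1\|_1\le4\eta$ and a frame of level $1$.

**Projections in $\ell_1$.** The next lemma provides coordinates that can be estimated from data.

**Lemma 3.5 (Projection).** Let $\phi=(\phi_1,\dots,\phi_D)$ be functions and $R$ a distribution with $|\phi_i|\le K'R$, where $K'\ge1$. Suppose that we can evaluate $\phi$ and $R$ and sample from $R$. With $\mathrm{poly}(D,K',1/\lambda,1/\beta)$ operations, we can compute functions $g_1,\dots,g_D$ with values in $[-1,1]$ and functions $b_1,\dots,b_D\in\mathrm{span}(\phi)$.

With probability at least $1-\beta$, they satisfy $\|b_i\|_1\le3$, and the linear map $\Pi\nu=\sum_i\langle g_i,\nu\rangle b_i$ satisfies
$$\|\Pi\nu\|_1\le3D\|\nu\|_1,\qquad\|\Pi(\theta\cdot\phi)-\theta\cdot\phi\|_1\le3D\lambda\|\theta\|_1$$
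for all functions $\nu$ and all $\theta\in\mathbb R^D$.

*Proof.* Let $\mathcal G=\{\mathrm{sign}(\omega\cdot\phi):\omega\in\mathbb R^D\}$. For a function $g$ define
$$\sigma(g)=\sum_xg(x)\phi(x)=\mathbb E_{x\sim R}\Big[g(x)\frac{\phi(x)}{R(x)}\Big]\in\mathbb R^D .$$
Let $\hat\sigma(g)$ be the corresponding average over one fixed sample from $R$. The class $\mathcal G$ has VC dimension at most $D$, and the entries of $\phi/R$ are bounded by $K'$. By uniform convergence, a sample of polynomial size gives, with probability at least $1-\beta$,
$$\|\hat\sigma(g)-\sigma(g)\|_\infty\le\frac{\lambda}{2D}\quad\text{for all }g\in\mathcal G.\tag{3}$$

Let $Z=\{\hat\sigma(g):g\in\mathcal G\}\cup\{\lambda e_1,\dots,\lambda e_D\}$. We maintain a basis $\sigma_1,\dots,\sigma_D\in Z$ with dual basis $\omega_1,\dots,\omega_D$, starting from $\sigma_i=\lambda e_i$. While some $\sigma\in Z$ and some $i$ satisfy $|\omega_i\cdot\sigma|>2$, we replace $\sigma_i$ by $\sigma$.

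This condition is easy to check, since $|\omega_i\cdot\hat\sigma(g)|$ is maximized by $g=\mathrm{sign}(\omega_i\cdot\phi)$. Each replacement at least doubles the absolute determinant of the basis. The determinant starts at $\lambda^D$ and never exceeds $(\sqrt DK')^D$, so there are at most $D\log_2(\sqrt DK'/\lambda)$ replacements.

At termination, $|\omega_i\cdot\sigma|\le2$ for all $\sigma\in Z$. In particular $\|\omega_i\|_1\le2D/\lambda$. Set $b_i=\omega_i\cdot\phi$. By (3),
$$\|b_i\|_1=\omega_i\cdot\sigma(\mathrm{sign}\,b_i)\le2+1 .$$

Choose $g_i\in\mathcal G$ with $\sigma_i=\hat\sigma(g_i)$, or $g_i=0$ if $\sigma_i$ is one of the vectors $\lambda e_j$. In both cases $\|\sigma(g_i)-\sigma_i\|_\infty\le\lambda$. The first bound on $\Pi$ is immediate. The second follows by comparing
$$\theta\cdot\phi=\sum_i(\theta\cdot\sigma_i)\,b_i\qquad\text{and}\qquad\Pi(\theta\cdot\phi)=\sum_i(\theta\cdot\sigma(g_i))\,b_i .\qquad\square$$

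**The dictionary.** For $2\le s\le t$, a *shape* is a tuple $(r,r')$ or $(r,1,r')$ of positive integers that sum to $s$ and are all at most $\ell$. For each shape, form all tensor products of frame functions of the indicated levels. We call the resulting list the *dictionary of level $s$*.

There are at most $2t$ shapes, so we can pad the dictionary with zeros to have exactly $D$ members. Let $R'_s$ be the average, over shapes, of the corresponding products of the distributions $R_r$. Every member $\phi_i$ then satisfies $|\phi_i|\le2tK^3R'_s$.

**Lemma 3.6 (Second-order approximation).** Suppose that frames of all levels up to $\min\{s-1,\ell\}$ are given, and let $\phi$ be the dictionary of level $s$. For every class $a$ there is $\theta$ with $\|\theta\|_\infty\le B^3$ and
$$\|\theta\cdot\phi-P_a^s\|_1\le\begin{cases}6t\rho^2&\text{if }s\le\ell,\\7\rho&\text{if }s>\ell.\end{cases}$$

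*Proof.* Write $P=P_a$ and $u_r=u_{a,r}$, and set $u_0=P^0=1$. Note that $\|u_r\|_1\le2$.

If $s>\ell$, take $u_\ell\otimes u_{s-\ell}$, or $u_\ell\otimes u_1\otimes u_\ell$ when $s=2\ell+1$. The error is at most $(1+\rho)^3-1\le7\rho$.

Now let $s\le\ell$ and define $\Delta_r=u_{r-1}\otimes u_1-u_r$ for $1\le r<s$. Then $\Delta_1=0$, and
$$\|\Delta_r\|_1\le\|u_{r-1}\otimes(u_1-P)\|_1+\|u_{r-1}-P^{r-1}\|_1+\|P^r-u_r\|_1\le4\rho .$$
Take
$$v=u_{s-1}\otimes u_1+\sum_{r=2}^{s-1}\Delta_r\otimes u_{s-r}.$$
This is a combination of dictionary members with coefficients at most $\max\{B^3,2B^2\}=B^3$ in absolute value. By telescoping,
$$P^s=u_{s-1}\otimes P+\sum_{r=1}^{s-1}(u_{r-1}\otimes P-u_r)\otimes P^{s-r}.$$
Substituting $u_{r-1}\otimes P-u_r=u_{r-1}\otimes(P-u_1)+\Delta_r$ and subtracting $v$, we obtain
$$P^s-v=\sum_{r=1}^{s}u_{r-1}\otimes(P-u_1)\otimes P^{s-r}+\sum_{r=2}^{s-1}\Delta_r\otimes(P^{s-r}-u_{s-r}).$$
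The first sum has norm at most $2s\rho^2$, and the second at most $4s\rho^2$. $\square$

We can now state the estimator.

> **Algorithm 1: Density estimation**
>
> **Input:** $k,\alpha,\delta$ and samples in $\mathcal X^t$. **Output:** a distribution $R_t$.
>
> Compute $R_1$ and a frame of level $1$ by Lemma 3.4. Then, for $s=2,\dots,t$:
>
> 1. Apply Lemma 3.5 to the dictionary of level $s$ and to $R'_s$. Obtain $g=(g_1,\dots,g_D)$ and $b_1,\dots,b_D$.
> 2. Let $\hat c$ be the average of $g(X_{1:s})$ over fresh samples $X$, and set $\mu=\sum_i\hat c_ib_i$.
> 3. For $x\in\mathcal X^{s-1}$, let $q_s(y\mid x)$ be proportional to $\max\{\mu(x,y),0\}$, or uniform if all these values vanish. Define $R_s(x,y)=R_{s-1}(x)\,q_s(y\mid x)$.
> 4. If $s\le\ell$, let $\hat C$ be the symmetrized average of $g(X_{1:s})\,g(X_{s+1:2s})^{\mathsf T}$ over fresh samples. Let $v_1,\dots,v_k$ be its top orthonormal eigenvectors, and set $\tilde f_l=\sum_i(v_l)_i\,b_i$.
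> 5. If $s\le\ell$, let $E=\{x:\max_l|\tilde f_l(x)|>KR_s(x)\}$. Define $f_{s,l}$ to be $0$ on $E$ and $\tilde f_l$ elsewhere.

**Remark 3.7 (Running time).** All functions are stored through their defining coefficients. To evaluate them at a string $x$, consider the $O(t^2N)$ strings that consist of a possibly empty contiguous substring of $x$ followed by one arbitrary symbol. This set is closed under taking nonempty contiguous substrings and under changing the last symbol. These are the only dependencies in the dictionary and in steps 1–5. Hence all values on this set can be computed in order of length in polynomial time. We can sample from $R_s$ one symbol at a time.

*Proof of Theorem 3.1.* Consider iteration $s$, and let $c_a=\mathbb E_{P_a^s}[g]\in[-1,1]^D$. Under $M_t$, the averages in steps 2 and 4 have expectations
$$\bar c=\sum_aw_ac_a\qquad\text{and}\qquad C=\sum_aw_ac_ac_a^{\mathsf T}.$$
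In Model 1.1, each entry has bias at most $\gamma\le\xi/2$ by (1). By Hoeffding's inequality, polynomially many samples make $\hat c$ and $\hat C$ entrywise $\xi$-close to $\bar c$ and $C$.

We choose the sample sizes so that, in each iteration, this event and the conclusion of Lemma 3.5 hold together with probability at least $1-\delta/t$. Including Lemma 3.4, the total failure probability is at most $\delta$. Assume from now on that no failure occurs.

We show by induction that, for $s\le\ell$, the algorithm produces a frame of level $s$ and
$$\|R_s-M_s\|_1\le4s\eta.\tag{4}$$
Lemma 3.4 is the base case.

*Projection.* Let $v=\theta\cdot\phi$ be the approximation to $P_a^s$ from Lemma 3.6. Since $\|\theta\|_1\le DB^3$, Lemma 3.5 gives
$$\|\Pi P_a^s-P_a^s\|_1\le(3D+1)\|P_a^s-v\|_1+D\rho^2\le\begin{cases}\eta&\text{if }s\le\ell,\\29D\rho&\text{if }s>\ell.\end{cases}\tag{5}$$

*The distribution $R_s$.* We have $\|\mu-\Pi M_s\|_1\le3D\xi\le\eta$. Hence $\|\mu-M_s\|_1$ is at most $2\eta$ for $s\le\ell$, and at most $30D\rho$ for $s>\ell$. Passing to the positive part $\mu_+$ does not increase this distance. For each $x\in\mathcal X^{s-1}$,
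$$\|M_{s-1}(x)q_s(\cdot\mid x)-\mu_+(x,\cdot)\|_1=\Big|M_{s-1}(x)-\sum_y\mu_+(x,y)\Big|\le\|M_s(x,\cdot)-\mu_+(x,\cdot)\|_1 .$$
Summing over $x$ and using the triangle inequality,
$$\|R_s-M_s\|_1\le\|R_{s-1}-M_{s-1}\|_1+2\|\mu-M_s\|_1.\tag{6}$$
This proves (4).

*The frame.* Let $s\le\ell$. Since $\|\hat C-C\|\le D\xi$, Fact 3.3 shows that $c_a$ is within Euclidean distance $\sqrt{2D\xi/\alpha}$ of $\sum_l(v_l\cdot c_a)v_l$. Put $\tilde u=\sum_l(v_l\cdot c_a)\tilde f_l$. Its coefficients have absolute value at most $\sqrt D\le B$. As $\Pi P_a^s=\sum_i(c_a)_ib_i$,
$$\|\tilde u-P_a^s\|_1\le3\sqrt D\sqrt{2D\xi/\alpha}+\eta=2\eta .$$

It remains to account for step 5. We have $\|\tilde f_l\|_1\le3\sqrt D$, so $R_s(E)\le3k\sqrt D/K\le\eta$. By (4),
$$P_a^s(E)\le M_s(E)/\alpha\le5t\eta/\alpha .$$
Setting $\tilde u$ to zero on $E$ adds at most $P_a^s(E)$ to its error. The total is at most $7t\eta/\alpha\le\rho$, by (2). The bound $|f_{s,l}|\le KR_s$ holds by construction. This completes the induction.

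Finally, applying (6) for $\ell<s\le t$ gives
$$\|R_t-M_t\|_1\le4\ell\eta+60tD\rho\le\delta.\qquad\square$$

## 4 The algorithm

We now prove Theorem 1.2. Let $t=2\ell$ and $\delta_0=\delta/300$. Let $n_0$ be the sample size in Theorem 3.1 for accuracy $\delta_0$. We choose $p$ so that Theorem 3.1 applies, $\gamma\le\delta_0$ and $n\ge n_0/\delta_0$.

> **Algorithm 2: Classification from crowd answers**
>
> **Input:** $k,\alpha,\delta$ and $n$ records. **Output:** $\hat z\in[k]^n$.
>
> 1. Run Algorithm 1 with accuracy $\delta_0$ on the first $n_0$ records, and set these tasks aside.
> 2. For each remaining task $i$, let $x_i$ be the first half of its record. Let $\nu_i=R_t(\cdot\mid x_i)$ be the distribution on $\mathcal X^\ell$ generated by $q_{\ell+1},\dots,q_t$.
> 3. Estimate every distance $\mathrm{TV}(\nu_i,\nu_{i'})$ within $1/100$. Call two tasks *close* if the estimate is at most $1/8$.
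> 4. Scan the tasks in uniformly random order. Whenever the current task is unassigned, form a cluster from it and all unassigned tasks close to it.
> 5. Give distinct labels to the $k$ largest clusters, and label all other tasks arbitrarily.

**Remark 4.1 (Running time).** We can sample from and evaluate each $\nu_i$, and
$$\mathrm{TV}(\nu_i,\nu_{i'})=\mathbb E_{y\sim\nu_i}\Big[\Big(1-\frac{\nu_{i'}(y)}{\nu_i(y)}\Big)_+\Big].$$
The integrand lies in $[0,1]$. Thus $O(\log(n/\delta_0))$ samples per pair make all estimates in step 3 accurate with probability at least $1-\delta_0$.

**Structure of the predictions.** Let $\varepsilon'$ be the Bayes error with $\ell$ answers in the independent model. By (1), $\varepsilon'\le\mathrm{opt}(\ell)+\delta_0$. Fix a deterministic Bayes decoder for that model.

**Definition 4.2 (Typical task).** A class $a$ is *good* if this decoder outputs $a$ with probability at least $3/4$ under $P_a^\ell$. A task $i$ is *typical* if $z_i$ is good and $\mathrm{TV}(\nu_i,P_{z_i}^\ell)\le1/20$.

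If $a\ne a'$ are good, the event that the decoder outputs $a$ shows that
$$\mathrm{TV}(P_a^\ell,P_{a'}^\ell)\ge1/2.\tag{7}$$

**Lemma 4.3 (Most tasks are typical).** Fix $R_t$ with $\|R_t-M_t\|_1\le\delta_0$. Each remaining task is atypical with probability at most $44\,\mathrm{opt}(\ell)+65\delta_0$.

*Proof.* First draw $(z,x)$ from the independent model with $\ell$ answers, and let $\pi(\cdot\mid x)$ be the posterior of $z$. Since $M_t(\cdot\mid x)=\sum_a\pi(a\mid x)P_a^\ell$,
$$\mathbb E\,\mathrm{TV}\big(M_t(\cdot\mid x),P_z^\ell\big)\le\mathbb E[1-\pi(z\mid x)]=\mathbb E\Big[1-\sum_a\pi(a\mid x)^2\Big]\le2\,\mathbb E\big[1-\max_a\pi(a\mid x)\big]=2\varepsilon' .$$
Moreover,
$$\mathbb E\,\mathrm{TV}\big(R_t(\cdot\mid x),M_t(\cdot\mid x)\big)\le\tfrac12\big(\|R_t-M_t\|_1+\|R_\ell-M_\ell\|_1\big)\le\delta_0 .$$

By Markov's inequality, the distance condition fails with probability at most $40\varepsilon'+20\delta_0$, and $z$ fails to be good with probability at most $4\varepsilon'$. Returning to Model 1.1 adds at most $\gamma\le\delta_0$. The claim follows from $\varepsilon'\le\mathrm{opt}(\ell)+\delta_0$. $\square$

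**Rounding.** It remains to charge the errors of steps 4 and 5 to atypical tasks.

**Lemma 4.4 (Rounding).** Fix the records and accurate distance estimates, and let $U$ be the set of atypical remaining tasks. In expectation over the random order, at most $4|U|$ remaining tasks are misclassified.

*Proof.* Let $T_a$ be the set of typical tasks of class $a$. Any two tasks in $T_a$ are close, because $1/10+1/100\le1/8$. No task is close to members of two different sets $T_a$ and $T_{a'}$. Otherwise
$$\mathrm{TV}(P_a^\ell,P_{a'}^\ell)\le2\Big(\frac18+\frac1{100}+\frac1{20}\Big)<\frac12,$$
contradicting (7). By the same bound, typical tasks of different classes are not close.

For nonempty $T_a$, let $U_a$ consist of the atypical tasks that are close to some member of $T_a$. The sets $U_a$ are disjoint. Only a task in $T_a\cup U_a$ can start a cluster that meets $T_a$. Hence, if the first task of $T_a\cup U_a$ in the order belongs to $T_a$, it starts a cluster that contains all of $T_a$ and no other typical task. In that case, match this cluster to $a$.

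The expected number of tasks of $T_a$ not correctly matched is at most
$$|T_a|\cdot\frac{|U_a|}{|T_a|+|U_a|}\le|U_a| .$$
Counting all atypical tasks as errors, this partial matching makes at most $2|U|$ errors in expectation.

Step 5 may discard matched clusters. Since at most $k$ clusters are matched, each discarded one can be paired with a distinct retained unmatched cluster that is at least as large. All tasks in unmatched clusters were already counted as errors. Thus step 5 at most doubles the count. $\square$

*Proof of Theorem 1.2.* The tasks set aside, a failure of Algorithm 1, and an inaccurate distance estimate each contribute at most $\delta_0$ to the expected error. The remaining records are independent of $R_t$. By Lemmas 4.3 and 4.4,
$$\mathbb E\,\mathrm{err}(\hat z,z)\le4\big(44\,\mathrm{opt}(\ell)+65\delta_0\big)+3\delta_0\le176\,\mathrm{opt}(\ell)+\delta.\qquad\square$$

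## 5 Conclusions and future directions

In a large crowd, not knowing the confusion matrices costs at most a factor of two in redundancy, a constant factor in error, and an arbitrarily small additive error. Two questions remain.

**On the factor of two.** Our estimator uses two parts of a record as conditionally independent copies of one observation. We do not know whether redundancy $(1+o(1))\ell$ suffices as $\ell$ grows.

**Smaller crowds and rare classes.** The polynomials in Theorem 1.2 have large degree, and we do not determine the smallest crowd that permits efficient recovery. It is also open whether the dependence on $1/\alpha$ can be replaced by a dependence on $k$ alone.

## A Failure of statistical query algorithms on a fixed panel

When $t=m$ and answers are binary, a record amounts to a vector in $\{0,1\}^m$. A *statistical query* of tolerance $\tau$ specifies a function of the record with values in $[-1,1]$, and receives its expectation up to an adversarial error of at most $\tau$. The proof below adapts the parity argument of [BFJ+94]. Related lower bounds for mixtures without separation appear in [CM19].

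**Theorem A.1 (Formal version of Theorem 1.5).** For every integer $c\ge2$ there is $\beta>0$ such that the following holds for all large $d$ and $k=2^d$. There is a family of crowds with $m=k^{O(c)}$ workers, binary answers, uniform prior and separation $h\ge cd/m$.

Let $t=m$, and consider any algorithm that makes at most $k^{\beta d}$ queries of tolerance $k^{-\beta d}$. For a uniformly random crowd from the family, it outputs a classifier of error at most $1/4$, up to permutation, with probability at most $1/2$.

*Proof.* Identify the classes with $\mathbb F_2^d$, and let $L=4cd$ and $r=\lfloor4\beta d\rfloor$. We choose $u_1,\dots,u_L\in\mathbb F_2^d$ with two properties:

- every nonzero $a$ satisfies $u_i\cdot a=1$ for at least $L/4$ indices $i$;
- any $r$ of the vectors are linearly independent.

For random vectors, the first property fails with probability at most $2^de^{-L/8}=o(1)$. The second fails with probability at most $2^{-d}\sum_{i\le r}\binom Li=o(1)$, provided that $\beta$ is small in terms of $c$.

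Take a prime $q\in[64\cdot4^L,128\cdot4^L]$, and let the workers be $[L]\times\mathbb F_q$. Each polynomial $F$ over $\mathbb F_q$ of degree at most $r$ defines a crowd. Worker $(i,F(i))$ answers $u_i\cdot z$, and all other workers flip fair coins. Let $S_F$ be the set of these $L$ informative workers. The separation is at least $L/(4m)=cd/m$.

Let $\psi_F$ be the density of a record with respect to the uniform distribution on $\{0,1\}^m$. It is the sum of the parity characters on the sets $\{(i,F(i)):i\in I\}$ with $\sum_{i\in I}u_i=0$. Each nonempty such set has more than $r$ elements, whereas $|S_F\cap S_{F'}|\le r$ for $F\ne F'$. Hence the functions $\psi_F-1$ are orthogonal under the uniform distribution, with squared norms at most $2^L$.

Fix the randomness of the algorithm, and answer each query by its mean under the uniform distribution. By Bessel's inequality, one such answer is invalid for at most $2^Lk^{2\beta d}$ crowds. There are $q^{r+1}\ge k^{4\beta d}$ crowds, so all answers are valid for a $1-o(1)$ fraction of them. On these crowds the algorithm outputs one fixed classifier.

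Suppose that this classifier has error at most $1/4$ for $F$. Then at least $k/2$ classes have conditional error at most $1/2$. At most three cells of the classifier have uniform measure above $1/4$. So some cell has uniform measure at most $1/4$, but relative measure at least $1/2$ on a subcube that fixes the coordinates in $S_F$. Its indicator therefore has a Fourier coefficient of magnitude at least $2^{-L}/4$ on a nonempty subset of $S_F$.

By Parseval's identity, summed over all cells, at most $16\cdot4^L$ sets carry such a coefficient. Each nonempty set is contained in $S_F$ for at most a $1/q$ fraction of the polynomials $F$. The success probability is thus at most $16\cdot4^L/q+o(1)\le1/2$. $\square$

## B Information-theoretic lower bound on the redundancy

The following standard argument shows that Corollary 1.3 is tight up to a constant factor.

**Theorem B.1.** Let $k=2^d$ with $d\ge4$, let $h,\varepsilon\in(0,1/4]$, and suppose that $2hm/k$ is an integer. There is a crowd of $m$ workers, with uniform prior and separation $h$, such that for $\ell\le m/2$,
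$$\mathrm{opt}(\ell)\le\varepsilon\quad\Longrightarrow\quad\ell\ge\frac1{4h}\max\Big\{\log_2k,\ \ln\frac1{2\varepsilon}\Big\}.$$

*Proof.* The classes are the elements of $\mathbb F_2^d$. For each $u\in\mathbb F_2^d$, let $2hm/k$ workers answer $u\cdot z$. All other workers always answer $0$. Any two classes are distinguished by exactly $hm$ workers, so the separation is $h$.

A task receives $2h\ell$ answers from workers of the first kind in expectation, and each carries at most one bit. Fano's inequality gives $2h\ell\ge(1-\varepsilon)d-1\ge d/2$.

Next, pair each class $a$ with $a+e_1$. The same $hm$ workers distinguish all these pairs. None of them is selected with probability at least $(1-2h)^\ell\ge e^{-4h\ell}$, and in that case every decoder errs with probability at least $1/2$. Hence $2\varepsilon\ge e^{-4h\ell}$. $\square$

## C Deferred proofs

*Proof of Fact 3.3.* Since $C$ has rank at most $k$, Weyl's inequality shows that the $(k+1)$-st largest eigenvalue of $\hat C$ is at most $\zeta$. For a unit vector $v$ orthogonal to the top $k$ eigenvectors,
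$$\alpha(v\cdot c_a)^2\le v^{\mathsf T}Cv\le v^{\mathsf T}\hat Cv+\zeta\le2\zeta.\qquad\square$$

*Proof of Lemma 3.4.* In both cases of Theorem 3.1, the first symbol has law $M_1$. Compute an empirical distribution $\hat M_1$ with entrywise error at most $\eta/N$, and put
$$R_1=(1-\eta)\hat M_1+\eta/N.$$
Then $\|R_1-M_1\|_1\le3\eta$, $R_1\ge\eta/N$ and $M_1\le2R_1$.

Define $c_a=P_a/\sqrt{R_1}\in\mathbb R^{\mathcal X}$. Since $P_a\le M_1/\alpha$, we have $\|c_a\|_2^2\le2/\alpha$. The matrix $C=\sum_aw_ac_ac_a^{\mathsf T}$ has entries
$$C(y,y')=\frac{M_2(y,y')}{\sqrt{R_1(y)R_1(y')}} .$$
We claim that $C$ can be estimated within $\zeta=\alpha\rho^4/2$ in spectral norm. For samples from $M_t$, estimating $M_2$ entrywise within $\zeta\eta/(2N^2)$ gives spectral error at most $\zeta/2$.

In Model 1.1, multiply the law of the first two symbols by $1-1/m$. The result equals $M_2$, except that it vanishes on pairs involving the same worker. The same procedure therefore estimates $C$ with its $m$ diagonal blocks removed. For $v$ supported on the block $J$ of one worker, Cauchy–Schwarz gives
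$$v^{\mathsf T}Cv\le\sum_aw_a\,P_a(J)\sum_{y\in J}\frac{P_a(y)v_y^2}{R_1(y)}=\frac1m\sum_{y\in J}\frac{M_1(y)v_y^2}{R_1(y)}\le\frac2m\|v\|_2^2 .$$
The removed part thus has norm at most $2/m\le\zeta/2$, which proves the claim. By Hoeffding's inequality, polynomially many samples give all these estimates with probability at least $1-\delta/t$.

Let $v_1,\dots,v_k$ be the top orthonormal eigenvectors of the symmetrized estimate, padded with zeros if $N<k$. Set $f_{1,l}=v_l\sqrt{R_1}$. Then
$$|f_{1,l}|\le\sqrt{N/\eta}\,R_1\le KR_1.$$
Take $u_{a,1}=\sum_l(v_l\cdot c_a)f_{1,l}$, whose coefficients have absolute value at most $\sqrt{2/\alpha}\le B$. By Cauchy–Schwarz and Fact 3.3,
$$\|u_{a,1}-P_a\|_1\le\Big\|\sum_l(v_l\cdot c_a)v_l-c_a\Big\|_2\le\sqrt{2\zeta/\alpha}=\rho^2.\qquad\square$$

*Proof of Corollary 1.3.* In the independent model, the Bayes error with $\ell$ answers is at most
$$\sum_{a<a'}\sum_x\min\{w_aP_a^\ell(x),\,w_{a'}P_{a'}^\ell(x)\}\le\sum_{a<a'}\sqrt{w_aw_{a'}}\,(1-h)^\ell\le ke^{-h\ell}.$$
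For $\ell=t/2$ this is at most $\varepsilon/600$. If $m\ge600t^2/\varepsilon$, then (1) gives $\mathrm{opt}(\ell)\le\varepsilon/300$. Theorem 1.2 with $\delta=\varepsilon/3$ yields expected error at most $176\varepsilon/300+\varepsilon/3<\varepsilon$. $\square$
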